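# One Sweep Suffices for Training Through a Sinkhorn Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A Sinkhorn layer is always run for finitely many iterations, and it has been unclear what training through the truncated layer converges to. We show that truncation need not cause any bias. We analyze an implicit layer that performs one warm-started Sinkhorn sweep in the forward pass and one warm-started averaging sweep in the backward pass. For every sequence of inputs, the total squared error of its plans and gradients is bounded by a start-up term plus a constant times the total squared change of the input. The constant depends only on the marginals, and no spectral gap is needed. It follows that smooth networks reach stationary points of the exact objective in time polynomial in the inverse regularization. When the cost matrix itself is trained on a linear loss without ties, we prove convergence to the globally optimal plan from every initialization at rate $O(1/t)$, for all sizes and marginals. Automatic differentiation behaves in the opposite way. For almost every such problem, any fixed depth and small steps, it converges to the optimal plan from no initialization, with or without warm starts.

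## 1. Introduction

Sinkhorn layers [1] make it possible to learn rankings, permutations and matchings by gradient descent [2, 3]. Their gradients come either from automatic differentiation (AD) of $\tau$ scaling iterations or from implicit differentiation. Eisenberger et al. [4] gave a general implicit backward pass and observed that it often trains better than AD at the same $\tau$. Their module has since been used to optimize cost matrices directly, for instance to align neural networks [5].

Three questions remain after their work. First, their error bound [4, Thm. 5] divides by the smallest entry of the plan. That entry can be exponentially small in $1/\lambda$, where $\lambda$ is the regularization, and it tends to zero when a permutation is learned. Second, their backward pass takes cubic time, so AD is faster at small depth. Third, a bound on one gradient does not say where training ends up.

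A natural remedy is to carry the state of both passes from one training step to the next. Standard analyses of this idea need the inner iteration to contract at a uniform rate. Sinkhorn layers do not, since the contraction factor tends to one as the plan approaches a permutation. We show that contraction is unnecessary. Our results are the following.

1. One sweep per pass tracks the exact plan and gradient, with a constant independent of the costs and of $\lambda$ (Theorem 3). This gives a stationarity guarantee for networks (Theorem 4).
2. Trained in this way, a free cost matrix solves every transportation problem without ties exactly, from every initialization (Theorem 6).
3. AD of any fixed depth fails to do so on almost every problem. For permutations, standard AD typically has an error floor $\Omega(1/\tau)$ (Theorem 7).

## 2. Related work

Implicit Sinkhorn gradients go back at least to Luise et al. [6], and we use the formulation of [4]. Pauwels and Vaiter [7] prove that unrolled derivatives converge as $\tau\to\infty$ for a fixed input. Forde [8] bounds truncation errors by a contraction coefficient and shows that large scores can drive it to one. In the limiting case of zero entries, the forward iteration can slow down to the rate $1/\tau$ [9].

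Warm-starting both the inner variable and the adjoint is an established idea in bilevel optimization [10, 11, 12]. Ji et al. [12] also show by example that unrolling at fixed depth leaves a persistent error. These analyses, and extensions such as [13], assume uniform strong convexity or a uniform Polyak–Łojasiewicz inequality for the inner problem. For a Sinkhorn layer the corresponding constant can be exponentially small in $1/\lambda$, and it vanishes along the trajectories of Theorem 6 that approach a permutation.

Within optimal transport, Schmitz et al. [14] combine AD with warm starts. SISTA [15] alternates one Sinkhorn sweep with a parameter update for a particular convex objective that needs no backward system. Proximal and annealed methods [16, 17] use one sweep per step along a prescribed sequence of costs. We treat arbitrary input sequences and smooth losses, and we also control the backward pass.

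For a softmax with free logits, global convergence on linear losses is known [18, 19], but it can fail for other log-linear parametrizations [20]. Liu et al. [21] list global convergence of cost learning through Sinkhorn as an open question. Theorem 6 answers it for free costs and linear losses without ties. Table 1 compares the schemes in this setting.

Our proofs use three known ideas: the entropy decrease of a Sinkhorn step [22], the boundedness of weighted least squares uniformly in the weights [23], and a potential in the style of Karmarkar [24].

| Scheme | Time per step ($m=n$) | Converges to the optimum? |
|---|---|---|
| AD, cold start | $O(\tau n^2)$ | no, for almost every problem |
| AD, warm start | $O(\tau n^2)$ | no, for almost every problem |
| Implicit, cold start [4] | $O(\tau n^2+n^3)$ | not always |
| Algorithm 1 | $O(n^2)$ | yes, for every problem without ties |

**Table 1. Overview.** Training a free cost matrix on a linear loss, with fixed depth and a small constant step size.

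## 3. Background

**Transportation polytope.** Fix $m,n\ge2$ and positive probability vectors $a\in\mathbb R^m$, $b\in\mathbb R^n$. Put $N=mn$, and let $\mu$ be the smallest entry of $a$ and $b$. The polytope $\Pi$ consists of the nonnegative matrices with row sums $a$ and column sums $b$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. Exponentials, logarithms, quotients and the product $\odot$ are entrywise.

Let $\mathcal Z$ be the space of matrices with zero row and column sums. Its orthogonal complement consists of the matrices $\alpha\oplus\beta=(\alpha_i+\beta_j)_{ij}$. We view entries as edges of the complete bipartite graph. A plan is a vertex of $\Pi$ exactly when its support is a forest.

A *cycle* is a $\{0,\pm1\}$-matrix in $\mathcal Z$ supported on a simple cycle. Every $Y\in\mathcal Z$ is a positive combination of at most $N$ cycles whose nonzero entries have the signs of the corresponding entries of $Y$ [25, Sec. 3.5]. A matrix $L$ is **tie-free** if $\langle L,Z\rangle\ne0$ for all cycles $Z$. This excludes finitely many hyperplanes. By the decomposition, it implies that $\langle L,\cdot\rangle$ has a unique minimizer on $\Pi$.

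**Sinkhorn operator.** For a cost matrix $C$, put $\Theta=-C/\lambda$. The exact layer returns the unique $P(\Theta)\in\Pi$ with $\log P(\Theta)-\Theta\in\mathcal Z^\perp$. For every diagonal scaling $B$ of $\exp\Theta$, this plan minimizes
$$\mathrm{KL}(A|B)=\sum_{ij}\big(A_{ij}\log(A_{ij}/B_{ij})-A_{ij}+B_{ij}\big)$$
over $A\in\Pi$. Let $\mathcal T_r$ rescale rows to sums $a$, and let $\mathcal T_c$ rescale columns to sums $b$. One *sweep* is $\mathcal T_c\mathcal T_r$.

**Implicit gradients.** For a positive matrix $P$, let $R_PL=L-\alpha\oplus\beta$ be the residual of
$$\min_{\alpha,\beta}\ \sum_{ij}P_{ij}(L_{ij}-\alpha_i-\beta_j)^2.\tag{1}$$
It is the unique $\rho\in L+\mathcal Z^\perp$ with $P\odot\rho\in\mathcal Z$. The Jacobian of $\Theta\mapsto P(\Theta)$ is the symmetric map $X\mapsto P\odot R_PX$ [4, Thms. 3–4]. For a loss $\ell$, this gives
$$\nabla_\Theta\,\ell(P(\Theta))=G(P(\Theta)),\qquad G(P):=P\odot R_P\nabla\ell(P).$$

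## 4. Method

### 4.1. Problem formulation

The layer receives inputs $\Theta_0,\Theta_1,\dots$ and should approximate $P_t=P(\Theta_t)$ and $G_t=G(P_t)$. We write $D_t=\Theta_{t+1}-\Theta_t$.

We assume that, on nonnegative matrices of total mass one, $\|\nabla\ell\|_\infty\le1$ and $\nabla\ell$ is $1$-Lipschitz. Every loss that is $C^2$ on this compact set satisfies the assumption after rescaling.

The letter $K$ denotes positive constants bounded by a fixed power of $1/\mu$, which may change from line to line. Note that $N\le\mu^{-2}$, and that $K$ is polynomial in $m,n$ for uniform marginals. These constants never depend on $\lambda$ or on the inputs.

### 4.2. The backward pass for arbitrary weights

Problem (1) can be arbitrarily ill-conditioned. The following bounds hold regardless; see Appendix A.1.

**Lemma 1.** *Let $P,P'$ be positive matrices of total mass one.*

*(a) Problem (1) has a minimizer with all entries at most $(m+n)\|L\|_\infty$ in absolute value. In particular, $R_P$ has operator norm at most $K$.*

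*(b) $\|R_{P'}L-R_PL\|\le K\|L\|\,\|1-P/P'\|_\infty$ and $\|G(P')-G(P)\|\le K\|P'-P\|$.*

*(c) The maps $P(\Theta)$, $\log P(\Theta)$ and $G(P(\Theta))$ are $K$-Lipschitz in $\Theta$.*

### 4.3. Algorithm

By Lemma 1(a), we may solve (1) inside a fixed box. Let $\operatorname{clip}$ be the projection onto $[-(m+n),m+n]$.

> **Algorithm 1: One-sweep Sinkhorn layer**
>
> **State**, kept between calls: $v,\beta\in\mathbb R^n$, initially $v=\mathbf 1$ and $\beta=0$.
> **Input:** $\Theta_t$. **Output:** plan $\tilde P_t$ and gradient $\tilde G_t$.
>
> 1. $M\leftarrow\mathcal T_r(\exp(\Theta_t)\operatorname{diag}v)$.
> 2. $\tilde P_t\leftarrow\mathcal T_c(M)$ and $v\leftarrow v\odot b/(M^\top\mathbf 1)$.
> 3. $L_t\leftarrow\nabla\ell(\tilde P_t)$.
> 4. $\alpha_i\leftarrow\operatorname{clip}\big(\sum_j\tilde P_{t,ij}(L_{t,ij}-\beta_j)\big/\sum_j\tilde P_{t,ij}\big)$ for all $i$.
> 5. $\beta_j\leftarrow\operatorname{clip}\big(\sum_i\tilde P_{t,ij}(L_{t,ij}-\alpha_i)\big/b_j\big)$ for all $j$.
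> 6. $\tilde G_t\leftarrow\tilde P_t\odot(L_t-\alpha\oplus\beta)$.

The stored vectors can be far from their exact values, so we measure errors only after weighting them by the plan. Let $\alpha_t,\beta_t$ be the values after call $t$, and let $Y_t=L_t-R_{\tilde P_t}L_t$ be the exact fit in (1). Define
$$F_t=\tilde P_t\odot(\alpha_t\oplus\beta_t-Y_t),\qquad \mathcal E_t=\langle F_t,\alpha_t\oplus\beta_t-Y_t\rangle,\qquad \epsilon_t^2=\|\tilde P_t-P_t\|^2+\|F_t\|^2.$$
We have $\tilde G_t=G(\tilde P_t)-F_t$ and $\|\alpha_t\oplus\beta_t-Y_t\|_\infty\le4(m+n)$. With Lemma 1, this gives
$$\|\tilde G_t-G_t\|\le K\epsilon_t,\qquad 0\le\mathcal E_t\le K\epsilon_t,\qquad\epsilon_t\le K.\tag{2}$$
The central estimate is proved in Appendix A.2.

**Lemma 2.** *There are positive constants $K_1,K_2\le K$ such that, for every input sequence and every $A\in\Pi$, the quantity $\mathcal L_t(A)=K_1\mathrm{KL}(A|\tilde P_t)+K_2\mathcal E_t+2\epsilon_t^2$ satisfies*
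$$\mathcal L_{t+1}(A)\le\mathcal L_t(A)-\epsilon_t^2+K\|D_t\|\big(\|D_t\|+\|P_t-A\|\big).$$

Choosing $A=P_t$ gives our first main result; see Appendix A.3.

**Theorem 3 (Error bounds).** *For every input sequence and every $T$,*
$$\sum_{t<T}\Big(\|\tilde P_t-P_t\|^2+\|\tilde G_t-G_t\|^2\Big)\le K\Big(1+\|\Theta_0\|_\infty+\sum_{t<T}\|\Theta_{t+1}-\Theta_t\|^2\Big).$$

The inputs may come from any optimizer and may grow without bound.

### 4.4. Training guarantees

**Networks.** Consider $f(w)=\frac1r\sum_{k=1}^r\ell_k(P(\Theta^k(w)))$, with one copy of Algorithm 1 per example. Suppose that each Jacobian $\partial\Theta^k$ has operator norm at most $\Gamma$ and is $\Gamma^2$-Lipschitz. Train by
$$w_{t+1}=w_t-\eta g_t,\qquad g_t=\frac1r\sum_k\partial\Theta^k(w_t)^\top\tilde G^k_t.$$

**Theorem 4 (Stationarity).** *There is a constant $K$ such that, for $0<\eta\le1/(K\Gamma^2)$,*
$$\sum_{t\ge0}\|\nabla f(w_t)\|^2\le\frac{5+\max_k\|\Theta^k(w_0)\|_\infty}{\eta}.$$
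*Moreover, $\sum_t\epsilon_t^2<\infty$ for each example.*

The proof is in Appendix A.4. Here $f$ is the objective of the exact layer. For a fixed cost network and $\lambda\le1$, we have $\Gamma=O(1/\lambda)$, so steps of order $\lambda^2$ are allowed.

**Free costs.** Stationarity says little about optimality, since $G(P)\to0$ at every vertex of $\Pi$. We therefore examine vertices more closely. Let $V$ be a vertex with support $\Omega$. Put $x(P)=\sum_{ij\notin\Omega}P_{ij}$, and let $W$ be the orthogonal projection onto $\mathcal Z$ of the indicator matrix of $\Omega^c$. Call $V$ *first-order optimal* if it minimizes $\langle\nabla\ell(V),\cdot\rangle$ on $\Pi$.

**Lemma 5.** *Suppose that $\nabla\ell(V)$ is tie-free. For $P=P(\Theta)$ near $V$, write $x=x(P)$ and $G=G(P)$. With constants depending only on $\ell,a,b$:*

*(a) $\|P-V\|$, $x$ and $\|G\|$ are within constant factors of one another.*

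*(b) $\ell(P)-\ell(V)=\langle W,G\rangle+O(x^2)$.*

*(c) $W\neq0$ and $-\langle W,\Theta\rangle\ge\|W\|^2\log(1/x)-O(1)$.*

*(d) If $V$ is not first-order optimal, then $\langle W,G\rangle\le\gamma\|W\|\|G\|$ for a constant $\gamma\in[0,1)$.*

See Appendix A.5 for the proof.

**Theorem 6 (Global convergence).** *There is $\eta_0=\eta_0(\ell,a,b)>0$ such that, for every $0<\eta\le\eta_0$ and every $\Theta_0$, the iteration $\Theta_{t+1}=\Theta_t-\eta\tilde G_t$ has the following properties.*

*(a) If $\ell=\langle L,\cdot\rangle$ with $L$ tie-free, then $\tilde P_t$ and $P_t$ converge to the minimizer $V^*$ of $\ell$ on $\Pi$, and $\|P_t-V^*\|=O(1/t)$.*

*(b) For a general loss, if $P_t$ converges to a vertex $V$ with $\nabla\ell(V)$ tie-free, then $V$ is first-order optimal and $\|P_t-V\|=O(1/t)$.*

*Proof sketch.* By Lemma 5(c), the input must travel a certain distance in direction $-W$ for the plan to approach $V$. At a wrong vertex, (b) and (d) show that the loss gap is used up before that distance is covered. Lemma 2 with $A=V$ shows that the errors of both passes are too small to make up the difference. Appendix A.6 gives the full proof. ∎

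### 4.5. Practical considerations

**Computation cost.** A call takes $O(mn)$ time and stores $2n$ numbers for the next call. With minibatches, Theorem 3 applies to the successive visits of each example.

**Existing implementations.** Lines 4–5 may be replaced by an exact solution of (1), as in the code of [4]. Then $F_t=0$ and $\mathcal E_t=0$, and all statements above remain valid with the same proofs.

## 5. Comparison with other schemes

In this section $\Theta$ is free and $\ell=\langle L,\cdot\rangle$.

### 5.1. Automatic differentiation

AD of depth $\tau$ outputs $\hat P_t=(\mathcal T_c\mathcal T_r)^\tau(\exp(\Theta_t)\operatorname{diag}v_t)$. It then takes a step of size $\eta$ against the gradient of $\ell(\hat P_t)$ in $\Theta_t$, with $v_t$ held fixed. A *cold start* uses $v_t=\mathbf 1$. A *warm start* uses the column scaling reached in the previous call.

**Theorem 7 (Failure of AD).**

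*(a) For Lebesgue-almost every $(a,b,L)$ and every $\tau\ge1$, there is $\eta_1>0$ with the following property. For $0<\eta\le\eta_1$, with either start and from every initialization, $\hat P_t$ does not converge to $V^*$.*

*(b) Let $m=n$, let the marginals be uniform, and let $V$ be a vertex that uses an entry of $L$ which is not minimal in its column. There is $c=c(L)>0$ such that cold-started AD satisfies*
$$\limsup_{t\to\infty}\|\hat P_t-V\|\ge c/\tau$$
*for every depth, step size and initialization.*

The proof is in Appendix A.7. If $L$ has independent entries with a common continuous distribution, its column minima form a permutation with probability $n!/n^n$. Outside this event, part (b) applies to the optimal permutation.

### 5.2. Implicit differentiation with a cold start

The forward warm start cannot be dropped either. Consider the update $\Theta_{t+1}=\Theta_t-\eta G(\hat P_t)$ with a cold start. Take $m=n=2$, $a\ne b$ and $\langle L,Z\rangle<0$, where $Z=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$.

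Since $G\in\mathcal Z$ and $\langle L,G\rangle>0$, we have $\Theta_t=\Theta_0+s_tZ$ with increments that are positive and continuous in $s_t$. Hence $s_t\to\infty$. At every fixed depth, $\hat P_t$ then tends to $\operatorname{diag}b$, which is infeasible.

## 6. Conclusion

One sweep in each pass is enough to train through a Sinkhorn layer without bias, provided that both passes keep their state. This remains true as the layer saturates and its spectral gap disappears. For almost every linear problem, no fixed depth of unrolling achieves the same.

**Limitations.** The marginals are fixed, examples must be revisited, and losses with unbounded gradients are excluded. Global optimality is proved only for free costs and tie-free linear losses, and the constant in its rate may depend on the initialization. We have not optimized the polynomial $K$ or run experiments. We do not settle the behavior on general permutation problems of cold-started implicit differentiation or of warm-started AD.

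## A. Proofs

### A.1. Proof of Lemma 1

(a) Fix $\beta_n=0$, and let $J$ be the $N\times(m+n-1)$ matrix of $(\alpha,\beta)\mapsto\alpha\oplus\beta$. A square row submatrix $J_T$ is invertible exactly when $T$ is a spanning tree. By Cramer's rule and the Cauchy–Binet formula [23], the solution of (1) is the average of the vectors $J_T^{-1}L_T$ with weights proportional to $\det(J_T)^2\prod_{ij\in T}P_{ij}$. Each coordinate of $J_T^{-1}L_T$ is an alternating sum of entries of $L$ along a path in $T$. This proves the bound.

(b) Put $\rho=R_PL$ and $X=(1-P/P')\odot\rho$. We have $R_{P'}L=R_{P'}\rho$. Also, $R_{P'}$ fixes $(P/P')\odot\rho$, because $P\odot\rho\in\mathcal Z$. Thus
$$R_{P'}L=(P/P')\odot\rho+R_{P'}X=\rho-X+R_{P'}X,$$
which gives the first bound. Multiplying by $P'$ and using the symmetry of $X\mapsto P'\odot R_{P'}X$ yields
$$P'\odot R_{P'}L-P\odot R_PL=R_{P'}^\top\big((P'-P)\odot\rho\big).$$
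Part (a) and the assumptions on $\nabla\ell$ now give the second bound.

(c) The Jacobians of $\log P(\Theta)$ and $P(\Theta)$ are $R_P$ and $P\odot R_P$. Apply (a) and (b). ∎

### A.2. Proof of Lemma 2

We use one identity twice. Suppose that $F_{ij}$ has the sign of $p_i-p'_j$ for all $i,j$. For a level $\theta$, call an edge *cut* if exactly one of $p_i,p'_j$ exceeds $\theta$. Uncut edges contribute nothing to the left side below, so
$$\sum_{i:\,p_i>\theta}(F\mathbf 1)_i-\sum_{j:\,p'_j>\theta}(F^\top\mathbf 1)_j=\sum_{ij\text{ cut}}|F_{ij}|.\tag{3}$$
In Steps 1–4, assume that $\|D_t\|\le1$.

**Step 1: the forward sweep.** Put $B=\tilde P_t\odot\exp D_t$ and $M=\mathcal T_rB$, so that $\tilde P_{t+1}=\mathcal T_cM$. Define
$$\sigma^2=\mathrm{KL}(a|B\mathbf 1)+\mathrm{KL}(b|M^\top\mathbf 1).$$
Since $A\in\Pi$, substitution gives $\mathrm{KL}(A|\tilde P_{t+1})=\mathrm{KL}(A|B)-\sigma^2$. Using $e^d\le1+d+d^2$ for $|d|\le1$, we get
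$$\mathrm{KL}(A|\tilde P_{t+1})\le\mathrm{KL}(A|\tilde P_t)+\langle\tilde P_t-A,D_t\rangle+\|D_t\|^2-\sigma^2.\tag{4}$$

The entries of $\tilde P_{t+1}/P_{t+1}$ have the form $\exp(p_i-p'_j)$. Hence (3) applies to $\tilde P_{t+1}-P_{t+1}$, whose column sums vanish. Every nonzero entry is cut at some level. With Pinsker's inequality, this gives
$$\|\tilde P_{t+1}-P_{t+1}\|_\infty\le\|\tilde P_{t+1}\mathbf 1-a\|_1\le\|\tilde P_{t+1}-M\|_1=\|b-M^\top\mathbf 1\|_1\le\sqrt2\,\sigma.\tag{5}$$

**Step 2: drift of the backward problem.** The column normalization in line 2 multiplies entries by at least $\mu$. So the row sums of $\tilde P_t$ are at least $\mu^2$. It follows that all entries of $B\mathbf 1$ and $M^\top\mathbf 1$ lie in $[\mu^2/e^2,e]$.

Consequently $\sigma\le K$, and both sets of normalizing factors lie in $[1/K,K]$ and differ from one by at most $K\sigma$. With $\kappa=\|D_t\|+\sigma\le K$, both $\tilde P_{t+1}/\tilde P_t$ and its reciprocal are therefore within $K\kappa$ of one. Lemma 1 and the Lipschitz bound on $\nabla\ell$ give $\|Y_{t+1}-Y_t\|_\infty\le K\kappa$.

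Define
$$\Phi(\alpha,\beta)=\sum_{ij}\tilde P_{t+1,ij}(\alpha_i+\beta_j-Y_{t+1,ij})^2,$$
which is the objective (1) of call $t+1$ minus its minimum. Using $\mathcal E_t\le K\epsilon_t$ from (2),
$$\Phi(\alpha_t,\beta_t)\le(1+K\kappa)\big(\mathcal E_t+K\kappa\|F_t\|+K\kappa^2\big)\le\mathcal E_t+K\kappa\epsilon_t+K\kappa^2.\tag{6}$$

**Step 3: the backward sweep.** Lines 4–5 minimize $\Phi$ over the box, first in $\alpha$ and then in $\beta$. Put $\delta=\|\beta_{t+1}-\beta_t\|_\infty$. The second minimization lowers $\Phi$ by at least $\mu\delta^2$, so
$$\mathcal E_{t+1}\le\Phi(\alpha_t,\beta_t)-\mu\delta^2.\tag{7}$$
The update of $\beta$ changes $\nabla_\alpha\Phi$ by at most $2\delta$ in $\|\cdot\|_1$. The two optimality conditions therefore show that the derivative of $\Phi$ at $(\alpha_{t+1},\beta_{t+1})$ is at least $-2\delta$ in every feasible direction with entries in $[-1,1]$.

By Lemma 1(a), write $Y_{t+1}=\alpha^*\oplus\beta^*$ with $(\alpha^*,\beta^*)$ in the box. Put $p=\alpha_{t+1}-\alpha^*$ and $p'=\beta^*-\beta_{t+1}$, so that $F_{t+1,ij}=\tilde P_{t+1,ij}(p_i-p'_j)$. Given a nonzero entry, choose a level $\theta\ne0$ that cuts it and equals no coordinate of $p$ or $p'$.

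If $\theta>0$, lower all coordinates above $\theta$ at unit speed. If $\theta<0$, raise all coordinates below $\theta$. In both cases the moving coordinates approach their values in $(\alpha^*,\beta^*)$, so the direction is feasible. By (3), the derivative of $\Phi$ is $-2\sum_{\text{cut}}|F_{t+1,ij}|$. Hence
$$\|F_{t+1}\|_\infty\le\delta.\tag{8}$$

**Step 4: combination.** Take $K_2=2N/\mu$. By (5)–(8) and Young's inequality, there is $K_1\le K$ with
$$K_2\mathcal E_{t+1}+2\epsilon_{t+1}^2\le K_2\mathcal E_t+\tfrac12\epsilon_t^2+K_1(\sigma^2+\|D_t\|^2).$$
Add $K_1$ times (4), which cancels $\sigma^2$. The lemma then follows from
$$K_1\langle\tilde P_t-A,D_t\rangle\le\tfrac12\epsilon_t^2+\tfrac12K_1^2\|D_t\|^2+K_1\|P_t-A\|\|D_t\|.$$

**Large steps.** Suppose that $\|D_t\|>1$. Subtracting the largest entry of $D_t$ from all its entries does not change $\tilde P_{t+1}$. The identity in Step 1 then gives $\mathrm{KL}(A|\tilde P_{t+1})\le\mathrm{KL}(A|\tilde P_t)+2\|D_t\|_\infty$. By (2), all remaining terms are at most $K\le K\|D_t\|^2$. ∎

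### A.3. Proof of Theorem 3

The plan $P_{t+1}$ minimizes $\mathrm{KL}(\cdot|\tilde P_{t+1})$ on $\Pi$. Lemma 2 thus gives
$$\mathcal L_{t+1}(P_{t+1})\le\mathcal L_{t+1}(P_t)\le\mathcal L_t(P_t)-\epsilon_t^2+K\|D_t\|^2.$$
Row $i$ of $\mathcal T_r(\exp\Theta_0)$ has entries at least $a_ie^{-2\|\Theta_0\|_\infty}/n$, and $P_{0,ij}\le a_i$. Column normalization only lowers the divergence from $P_0$, so $\mathrm{KL}(P_0|\tilde P_0)\le2\|\Theta_0\|_\infty+\log n$. Hence $\mathcal L_0(P_0)\le K(1+\|\Theta_0\|_\infty)$. Sum over $t$, and use $\mathcal L_T\ge0$ and (2). ∎

### A.4. Proof of Theorem 4

By Lemma 1, $\nabla f$ is $K\Gamma^2$-Lipschitz. For $\eta\le1/(2K\Gamma^2)$, this implies
$$f(w_{t+1})\le f(w_t)-\tfrac\eta2\|\nabla f(w_t)\|^2-\tfrac\eta4\|g_t\|^2+\tfrac\eta2\|g_t-\nabla f(w_t)\|^2.$$
The values of $f$ differ by at most $2$, and each input moves by at most $\Gamma\eta\|g_t\|$. Put $\theta_0=\max_k\|\Theta^k(w_0)\|_\infty$. Summing and applying Theorem 3 to each example gives
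$$\sum_{t<T}\Big(\|\nabla f(w_t)\|^2+\tfrac12\|g_t\|^2\Big)\le\frac4\eta+K\Gamma^2(1+\theta_0)+K\Gamma^4\eta^2\sum_{t<T}\|g_t\|^2.$$
Use one $K\ge1$ in both displays. Then $K\Gamma^4\eta^2\le1/4$ and $K\Gamma^2\le1/\eta$. This proves the stated bound, and also that $\sum_t\|g_t\|^2<\infty$. The inequality in A.3 then gives $\sum_t\epsilon_t^2<\infty$. ∎

### A.5. Proof of Lemma 5

Put $\rho=R_P\nabla\ell(P)$, which is bounded by Lemma 1.

(a) Since $\Omega$ is a forest, a matrix in $\mathcal Z$ is determined by its entries outside $\Omega$. Hence $\|P-V\|$ is comparable to $x$, and $\|G\|=O(x)$. In particular, $\rho=G/P=O(x)$ on $\Omega$.

For the lower bound, decompose $P-V$ into cycles as in Section 3. One of them, $Z$, has coefficient at least $cx$ for a constant $c>0$. On every edge of $Z$ we have $P_{ij}\ge cx$. Outside $\Omega$ this follows from the agreement of signs, and on $\Omega$ it holds because $P$ is near $V$.

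By tie-freeness, $|\langle\rho,Z\rangle|=|\langle\nabla\ell(P),Z\rangle|$ is bounded below. So $|\rho_{ij}|$ is bounded below on some edge of $Z$, and there $|G_{ij}|$ is at least a constant times $x$.

(b) Since $P-V$ and $G$ lie in $\mathcal Z$, and $\rho=O(x)$ on $\Omega$,
$$\ell(P)-\ell(V)=\langle\rho,P-V\rangle+O(x^2)=\sum_{ij\notin\Omega}G_{ij}+O(x^2)=\langle W,G\rangle+O(x^2).$$

(c) Let $d_i,d'_j\ge1$ be the degrees of row $i$ and column $j$ in $\Omega$. Projection onto $\mathcal Z$ subtracts row and column means and adds the overall mean. A forest has at most $m+n-1$ edges, so for $ij\notin\Omega$,
$$W_{ij}=\frac{d_i}n+\frac{d'_j}m-\frac{|\Omega|}{mn}\ge\frac1N.\tag{9}$$
Also $\sum_{ij\notin\Omega}W_{ij}=\|W\|^2$, by the definition of $W$. Now use $\langle W,\Theta\rangle=\langle W,\log P\rangle$. Outside $\Omega$ we have $P_{ij}\le x$, and on $\Omega$ the logarithms are bounded.

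(d) Choose $A\in\Pi$ with $\langle\nabla\ell(V),A-V\rangle<0$. Near $V$,
$$\sum_{ij\notin\Omega}\rho_{ij}A_{ij}=\langle\nabla\ell(P),A-V\rangle+O(x)<0.$$
So $G$ has a negative entry outside $\Omega$. Dropping that entry from the inner product and using (9), we obtain $\langle W,G\rangle\le(\|W\|^2-N^{-2})^{1/2}\|G\|$. ∎

### A.6. Proof of Theorem 6

Put $q_t=\|G_t\|$. Theorem 4 with $\Theta(w)=w$ gives $q_t\to0$ and $\epsilon_t\to0$.

**Reduction of (a) to (b).** Suppose that an accumulation point of $P_t$ has a cycle $Z$ in its support. Along the corresponding subsequence, $\langle L,Z\rangle=\langle G_t/P_t,Z\rangle\to0$, which contradicts tie-freeness. So all accumulation points are vertices. There are finitely many, and $\|P_{t+1}-P_t\|\to0$, so $P_t$ converges to one of them. For a linear loss, first-order optimality is optimality.

**A modified loss gap.** Assume that $P_t\to V$ as in (b), that $\eta\le1$, and that $t$ is large. Below, $K_V$ denotes constants that depend only on $\ell,a,b$. Define
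$$\Lambda_t=\ell(P_t)-\ell(V)+\sqrt\eta\,\mathcal L_t(V),\qquad z_t^2=q_t^2+\frac{\epsilon_t^2}{2\sqrt\eta}.$$
Then $q_t\le z_t$, $\epsilon_t\le\sqrt2\,\eta^{1/4}z_t$ and $\|D_t\|\le K_V\eta z_t$.

The function $\mathrm{KL}(V|\cdot)$ is Lipschitz near $V$ and vanishes at $V$. With (2) and Lemma 5(a), this gives
$$0\le\mathcal L_t(V)\le K_V(q_t+\epsilon_t)\le K_Vz_t.\tag{10}$$
In particular, $\Lambda_t\to0$ and $\Lambda_t\le K_Vz_t$. Lemma 1(c), together with (2), and Lemma 2 give
$$\ell(P_{t+1})\le\ell(P_t)-\eta q_t^2+K_V\eta q_t\epsilon_t+K_V\eta^2z_t^2,$$
$$\mathcal L_{t+1}(V)\le\mathcal L_t(V)-\epsilon_t^2+K_V\eta z_t^2.$$
Bound the mixed term by $\frac12\sqrt\eta\,\epsilon_t^2+K_V\eta^{3/2}q_t^2$. We obtain
$$\Lambda_t-\Lambda_{t+1}\ge\eta(1-K_V\sqrt\eta)\,z_t^2.\tag{11}$$
Take $\eta_0$ so small that the bracket is at least $1/2$.

**The rate.** Put $x_t=x(P_t)$. Since $\log P(\Theta)$ is Lipschitz,
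$$x_t-x_{t+1}\le Kx_t\|D_t\|\le K_V\eta z_t^2\le K_V(\Lambda_t-\Lambda_{t+1}).$$
Summing from $t$ to infinity gives
$$0<x_t\le K_V\Lambda_t.\tag{12}$$
From (11) and $\Lambda_t\le K_Vz_t$, we get $1/\Lambda_{t+1}\ge1/\Lambda_t+\eta/K_V$. Hence $\Lambda_t$, $x_t$ and $\|P_t-V\|$ are $O(1/t)$.

**Optimality.** Suppose that $V$ is not first-order optimal. For $t$ so large that $x_t\le\sqrt\eta$, Lemma 5, (2) and (10) give
$$\Lambda_t\le\big(\gamma\|W\|+K_V\sqrt\eta\big)z_t,\qquad-\langle W,D_t\rangle\le\eta\big(\gamma\|W\|+K_V\eta^{1/4}\big)z_t.$$
Fix $\gamma'\in(\gamma^2,1)$. If $\eta_0$ is small enough, these bounds and (11) imply
$$-\langle W,D_t\rangle\le\gamma'\|W\|^2\,\frac{\Lambda_t-\Lambda_{t+1}}{\Lambda_t}\le\gamma'\|W\|^2\log\frac{\Lambda_t}{\Lambda_{t+1}}.$$
Summation yields
$$-\langle W,\Theta_t\rangle\le\gamma'\|W\|^2\log(1/\Lambda_t)+\text{const}.$$
But Lemma 5(c) and (12) yield
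$$-\langle W,\Theta_t\rangle\ge\|W\|^2\log(1/\Lambda_t)-\text{const}.$$
Since $\Lambda_t\to0$ and $\gamma'<1$, this is a contradiction. The conditions on $\eta_0$ do not involve the trajectory, and there are finitely many vertices, so one $\eta_0$ serves for all of them. ∎

### A.7. Proof of Theorem 7

Let $M^1,\dots,M^{2\tau}=\hat P$ be the matrices after the successive normalizations of one call. In logarithmic coordinates, the derivative $\mathcal C_k$ of normalization $k$ subtracts $M^k$-weighted row means for odd $k$, and column means for even $k$. The AD gradient $g$ is therefore given by
$$\langle g,X\rangle=\langle L\odot M^{2\tau},\ \mathcal C_{2\tau}\cdots\mathcal C_1X\rangle.\tag{13}$$
The denominators in these means are the fixed marginals. So $g$ is a polynomial in the $M^k$, and it is bounded and Lipschitz in $\Theta$.

**Proof of (a).** For almost every $(a,b)$, no proper nonempty subsets of rows and of columns have equal mass. Then every vertex is supported on a spanning tree.

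We may also assume that no vertex has a column proportional to $a$. If column $j$ were, all other columns would be leaves. This would force $a_1(1-b_j)=\sum_{k\in I}b_k$ for some set $I$, which fails for almost every $(a,b)$.

Fix $\tau$ and a vertex $V$ with support $\Omega$. There are countably many such pairs, so it suffices to exclude $\hat P_t\to V$ for almost every $L$. Write $L=\phi\oplus\psi$ on $\Omega$. The linear map from $L$ to $\phi$ modulo constants is onto. Define
$$(E\phi)_j=\sum_i\frac{V_{ij}}{b_j}\phi_i,\qquad(E^*f)_i=\sum_j\frac{V_{ij}}{a_i}f_j,\qquad U=E^*E.$$
The first two operators are adjoint for the inner products weighted by $a$ and $b$. Since $\Omega$ is connected, $U$ fixes only constants.

*Limits of the intermediate matrices.* Suppose that $\hat P_t\to V$, and pass to a subsequence on which all $M^k$ converge. We claim that the limits are
$$M^2=\dots=M^{2\tau}=V,\qquad M^1=V\operatorname{diag}y,\quad y\ge0,\quad Vy=a.$$
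This is a limiting form of the fact that a terminating Sinkhorn iteration stops within two normalizations [26].

Suppose that $M^{k+1}=V$ with $k$ odd; the even case is symmetric. Then $M^k=V\operatorname{diag}y$ with $y\ge0$ and $V(y-\mathbf 1)=0$. If $k\ge2$, then $M^{k-1}=\operatorname{diag}(u)V\operatorname{diag}y$ has column sums $b$ for some $u$. Thus $y>0$ and $b/y=V^\top u$, and so
$$\sum_jb_j\frac{(y_j-1)^2}{y_j}=(\mathbf 1-u)^\top V(y-\mathbf 1)=0.$$
Hence $M^k=V$, and the claim follows by downward induction. Write $g(y)$ for the value of (13) at these limits.

*Cold start.* This is gradient descent on a bounded function with Lipschitz gradient. For small $\eta$ the gradients tend to zero, so $g(y)=0$. Inserting $X=0\oplus f$ into (13) shows that column $j$ of $g(y)$ has sum
$$-y_j\,\big\langle\phi,\ (\mathrm{Id}-U)U^{\tau-1}E^*\mathbf e_j\big\rangle_a,$$
where $\mathbf e_j$ is the $j$-th unit vector.

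The vector $E^*\mathbf e_j$ is orthogonal to $\ker U$. It is nonconstant, because column $j$ of $V$ is not proportional to $a$. So $(\mathrm{Id}-U)U^{\tau-1}E^*\mathbf e_j\ne0$. For almost every $L$, all $n$ inner products are therefore nonzero. Since $y\ne0$, this contradicts $g(y)=0$.

*Warm start.* Here the first matrix of call $t+1$ is $\mathcal T_r(\hat P_t\odot\exp(-\eta g))$, with $g$ the gradient of call $t$. Every subsequential limit therefore has $y=\mathbf 1+O(\eta)$. Limits $y,y'$ of consecutive calls satisfy
$$V\operatorname{diag}y'=\mathcal T_r\big(V\odot\exp(-\eta g(y))\big).$$
Write $g(\mathbf 1)=\xi\oplus\chi$ on $\Omega$. Taking logarithms along the tree gives $\log y'=\text{const}-\eta\chi+O(\eta^2)$. Since $E^*y'=\mathbf 1$, the entries of $E^*\chi$ differ by $O(\eta)$, with a constant independent of the trajectory. This is impossible for small $\eta$ unless $E^*\chi$ is constant.

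Constancy of $E^*\chi$ is a linear condition on $\phi$, so it remains to find one $\phi$ that violates it. By (13),
$$g(\mathbf 1)_{ij}=V_{ij}\big((E^*f)_i-f_j\big),\qquad f=EU^{\tau-1}\phi.$$
As $\phi$ varies, $f$ takes every value in the range of $E$.

Since $m,n\ge2$, the tree has an edge $i_0j_0$ neither of whose endpoints is a leaf. Let $i_1\ne i_0$ be another neighbor of $j_0$. Take $f=E\mathbf 1_I$, where $I$ is the set of rows on the side of $i_0$ when this edge is removed. Then $0<f_{j_0}<1$, while $f=1$ on the other neighbors of $i_0$ and $f=0$ on the other neighbors of $i_1$.

In row $i_0$, the entry of $g(\mathbf 1)$ at $j_0$ is positive and the other tree entries are negative. In row $i_1$, the signs are weakly reversed. Hence $(E^*\chi)_{i_0}<\chi_{j_0}\le(E^*\chi)_{i_1}$, as required.

**Proof of (b).** Permute columns so that $nV$ is the identity, and choose $i\ne j$ with $L_{ij}<L_{jj}$. Let $X^k$ be the off-diagonal part of $nM^k$. Suppose that $\|X^{2\tau}\|\le\delta/\tau$ in all calls $t\ge t_0$, where $\delta>0$ is small in terms of $L$ alone. It suffices to derive a contradiction.

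For odd $k$ we have $M^k=M^{k+1}\operatorname{diag}y$ with $nM^{k+1}y=\mathbf 1$, so $y=\mathbf 1+O(\|X^{k+1}\|)$. The even case is symmetric. Downward induction gives $\|X^k\|\le2\delta/\tau$ for all $k$.

Near zero, each map $X^k\mapsto X^{k+1}$ is one of two fixed smooth maps whose derivative at zero is the identity. Thus $\partial X^{2\tau}/\partial X^1=\mathrm{Id}+O(\delta)$. Since the output has exact column sums,
$$n\,\ell(\hat P)=\operatorname{tr}L+\sum_{k\ne l}(L_{kl}-L_{ll})X^{2\tau}_{kl}.$$

Let $\theta$ be row $i$ of $\Theta$, and let $p$ be its softmax, which is row $i$ of $nM^1$. The update preserves $\sum_k\theta_k$. For $k\ne i$, it changes $\theta_k$ by
$$-\frac\eta n\,p_k\big(L_{ik}-L_{kk}+O(\delta)\big).$$
For small $\delta$, the coordinate $\theta_j$ therefore increases by at least $c_1\eta p_j$ in each step, with $c_1>0$.

Choose $H$ large. Whenever $k\ne i,j$ and $\theta_k\le\theta_j(t_0)-H$, we have $p_k\le e^{-H}p_j$. In such a step, $\theta_k$ falls by at most $1/n$ times the increase of $\theta_j$. Steps are bounded, so
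$$\theta_k(t)\ge-\text{const}-\big(\theta_j(t)-\theta_j(t_0)\big)/n\qquad(k\ne i,j).$$
Since $p_i\ge1/2$, we have $\theta_j\le\theta_i$. Conservation of the row sum now gives
$$2\theta_j(t)\le\theta_i(t)+\theta_j(t)\le\text{const}+\theta_j(t).$$
Thus $\theta_i$ and $\theta_j$ are bounded above, and $p_j=p_ie^{\theta_j-\theta_i}$ is bounded away from zero. But then $\theta_j\to\infty$, a contradiction. ∎
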